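# Sharp Bias Exponents for Approximate Backpropagation with Fixed Step Derivatives and Smooth Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate backpropagation saves activation memory by replacing the derivative of GELU or SiLU with a fixed step function on $K=2^k$ intervals. We determine how small the bias of the resulting gradient can be made as $k\to\infty$. We consider fixed networks with $L\ge2$ activation layers, a compact set of weights, a smooth compactly supported input density, and pre-activations with no critical points in the input. When each layer may have its own step function, the optimal worst-case bias is
$$K^{-\alpha_L+o(1)},\qquad \alpha_L=\frac52+\frac{3}{2(L-1)}.$$
The lower bound holds on a residual network with two neurons per block, for arbitrary thresholds and step heights. The matching construction places the errors of different layers in different frequency bands, and uses no knowledge of the weights or the data. We also find the exact trade-off between this exponent and the accuracy with which the activation is fitted. Near-optimal fits cannot have exponent above $5/2$, and a step function shared by two layers cannot have exponent above $2$.

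## 1. Introduction

The backward pass through a smooth activation $h$ normally requires its input to be stored. Approximate Backpropagation (Approx-BP), proposed by Yang et al. (2024), stores only which of $K=2^k$ intervals contains that input. The forward pass remains exact. The backward pass uses the derivative of a combination $\widetilde h$ of $K-1$ ReLUs, chosen to minimize $\|\widetilde h-h\|_{L^2}$ and used in every layer.

The theory of Yang et al. bounds the gradient error on each example. Such a bound cannot be better than order $K^{-1}$, the pointwise error of a step function. However, stochastic gradient descent averages over examples. What limits it at small step sizes is the error of the *expected* gradient, in which rounding errors can cancel. This leads to our question: ***how much of the gradient error can a fixed $k$-bit backward pass cancel?***

We answer it for *regular* models, meaning that the data have a smooth compactly supported density and no pre-activation has a critical point as a function of the input. The obstruction is resonance. Backpropagation multiplies the derivatives of different layers, and two errors that oscillate at the same frequency have a product that need not average out. We show that a $k$-bit step function can keep its error out of only about $k$ octaves of frequency. Two of the $L$ layers must therefore resonate within the first $kL/(L-1)$ octaves or so. Conversely, the layers can take turns until that point.

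| Step functions allowed | Best worst-case bias |
|---|---|
| The same one in every layer | at least $cK^{-2}$ |
| One per layer, with $L^2$ fit error at most $K^{-2\tau}$, $0\le\tau<1$ | $K^{-\frac52-\frac{3(1-\tau)}{2(L-1)}+o(1)}$ |
| One per layer, unrestricted | $K^{-\frac52-\frac{3}{2(L-1)}+o(1)}$ |

**Table 1. Bias on regular models with $L\ge2$ activation layers, as $k\to\infty$.** The last exponent equals $4,\ 13/4,\ 3$ for $L=2,3,4$.

We make three contributions, all for fixed regular models and large $k$:

- We prove a lower bound for every choice of thresholds and step heights, with no sign or magnitude restrictions.
- We attain its exponent within the ReLU family of Yang et al., uniformly over the weights.
- We determine the trade-off between fit and bias. In particular, the best fit to the activation is polynomially worse in bias than a deliberately looser fit.

## 2. Related Work

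### 2.1. Few-Bit Activation Derivatives

Novikov et al. (2023) fit a step function to $h'$ by dynamic programming, and raise the question of convergence rates. Yang et al. (2024) fit the primitive instead. Their Theorem 4.1 bounds the gradient error by $O(\Delta+\sqrt\Delta)$, where $\Delta$ is the uniform distance between the primitives. A function with $K$ linear pieces has $\Delta\ge cK^{-2}$, so this certifies at best order $K^{-1}$.

These are the closest works to ours. We optimize over the same kind of step functions, but jointly across layers and for the expected gradient.

### 2.2. Bias in Activation Compression

ActNN (Chen et al., 2021) rounds activations stochastically, and Bakong et al. (2026) study the variance of unbiased approximate vector-Jacobian products. Wei et al. (2026) show that unbiased compression of the input to a nonlinear operator generally leaves a bias of second order in the compression error. Xie et al. (2026) observe that reusing a forward rounding can couple its error to the returning gradient.

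Our construction goes beyond second order without fresh randomness during training, and our lower bound identifies where the improvement ends.

### 2.3. Discrepancy and Quadrature

Our proofs use several classical ideas. Averaging Fourier energy over dilations for lower bounds, and stratified sampling for upper bounds, are standard in discrepancy theory (Beck & Chen, 1987; Montgomery, 1994). Our rank inequality is that of Welch (1974). Ma et al. (2024) use the rank of related Toeplitz matrices to bound approximation by finite mixtures. Separating frequency scales is familiar from Riesz products, and our two-point sampling is the decomposition used in Skorokhod embedding (Durrett, 2019).

The limiting rate $K^{-5/2}$ also has a classical counterpart. It equals $n^{-5/4}$ for the $n=K^2$ pairs of thresholds in two layers, and $n^{-5/4}$ is the lower bound for approximating the three-dimensional ball by a sum of $n$ segments (Bourgain et al., 1989).

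The ingredient specific to our problem is the count of octaves that a step function can avoid. It produces the dependence on depth.

## 3. Preliminary

### 3.1. Step Rules

Throughout, $h$ is GELU or SiLU. The respective second derivatives are
$$(2-t^2)\frac{e^{-t^2/2}}{\sqrt{2\pi}}\qquad\text{and}\qquad \frac{2-t\tanh(t/2)}{4\cosh^2(t/2)}.$$
In both cases $h''$ is even, has integral one, is positive on $[-1,1]$, and has two zeros. Moreover, $h(t)=\int(t-c)_+h''(c)\,dc$, and $|h^{(r)}(t)|\le C_re^{-|t|/2}$ for $r\ge2$.

A **$k$-bit rule** is a function
$$s(t)=a_0+\sum_{i=1}^{K-1}a_i\mathbf 1\{t>c_i\},\qquad K=2^k,$$
with arbitrary real $a_i,c_i$. If $a_0=0$, its primitive is $\widetilde h(t)=\sum_i a_i\,\mathrm{ReLU}(t-c_i)$, and its **fit error** is $\|\widetilde h-h\|_{L^2(\mathbb R)}$. Otherwise its fit error is infinite. A finite fit error forces $\sum a_i=1$ and $\sum a_ic_i=0$, which are the constraints of Yang et al.

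A **scheme** $\boldsymbol s=(s_1,\dots,s_L)$ assigns a rule to each activation layer. It is **$\tau$-close** if all its fit errors are at most $K^{-2\tau}$.

### 3.2. Regular Models and Gradient Bias

A model has an input $x\in\mathbb R^d$ and a parameter $\omega\in\Omega\subset\mathbb R^P$. The parameter lists the trainable weights $\theta$, the frozen weights, and any parameters of the target. We call the model **regular** if:

**A1.** $\Omega$ is compact, and $x$ has a density $\rho\in C_c^\infty(\mathbb R^d)$.

**A2.** The loss is computed from $(x,\omega)$ by a finite feedforward graph of $C^\infty$ modules and $L$ elementwise layers of $h$. All other modules are differentiated exactly.

**A3.** Every pre-activation $z_{l,j}(x,\omega)$ satisfies $\nabla_xz_{l,j}\ne0$ on $\operatorname{supp}\rho\times\Omega$.

For example, A3 holds in a residual network whose branches have Lipschitz constant below one and whose pre-activations are nonconstant affine functions of the residual stream. Some such condition is necessary, since a constant pre-activation permits no averaging.

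By the chain rule, the Approx-BP gradient with respect to $\theta$ is
$$\widehat g(x,\omega)=\sum_\pi\psi_\pi(x,\omega)\prod_{(l,j)\in\pi}s_l\big(z_{l,j}(x,\omega)\big).\tag{1}$$
Each path $\pi$ contains at most one neuron per layer. The coefficients $\psi_\pi$ are smooth and independent of the scheme. The exact gradient $g$ is the same expression with $h'$ in place of every $s_l$. We study
$$\mathrm{Bias}(\boldsymbol s)=\sup_{\omega\in\Omega}\big\|\mathbb E_x\widehat g(x,\omega)-\mathbb E_xg(x,\omega)\big\|_2$$
and the exponent
$$\alpha(L,\tau)=\frac52+\frac{3(1-\tau)}{2(L-1)},\qquad \alpha_L=\alpha(L,0).$$

Constants may depend on the model and on fixed exponents, but not on $k$, $\omega$ or the scheme. A quantity is **negligible** if it is $O(K^{-r})$ for every $r$.

## 4. Resonance Lower Bound

### 4.1. The Test Network

Let $x$ be scalar, with a density in $C_c^\infty$ that equals $1/4$ on $[-1,1]$. Define $x_0=x$ and
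$$x_l=x_{l-1}+v_l\,h(w_lx_{l-1}+b_l)+v_l'\,h(x_{l-1}),\qquad 1\le l\le L,$$
where $|v_l|,|v_l'|\le1/100$, $w_l\in[1/20,20]$ and $|b_l|\le21$. The biases $b_l$ are trainable.

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. The loss is $\frac12(x_L-y(x))^2$. The label $y(x)$ is the output of a frozen network of the same form, minus a smooth perturbation
$$\zeta(x)=\beta\,\chi'(x)+\beta'\chi(x)^2h'(x)+\sum_{i,j\in\{0,1\}}\beta_{ij}\,\chi^{(i)}(x)\,\chi^{(j)}(wx+b).\tag{2}$$
The six coefficients lie in $[-1,1]$, with $w\in[1/20,20]$ and $|b|\le21$.

Call this model $\mathcal R_L$. Since $|h'|<1.2$, every block has derivative greater than $1/2$. Hence $\mathcal R_L$ is regular. It does not depend on $k$.

**Theorem 4.1.** *Let $L\ge2$, $\tau\in[0,1]$ and $\varepsilon>0$. For all sufficiently large $k$, every $\tau$-close $k$-bit scheme satisfies*
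$$\mathrm{Bias}(\boldsymbol s)\ge K^{-\alpha(L,\tau)-\varepsilon}\qquad\text{on }\mathcal R_L.$$
*For $\tau=0$, this holds for every $k$-bit scheme, with no condition on its fit.*

Sharing a rule makes resonance stronger.

**Proposition 4.2.** *If two layers use the same $k$-bit rule, then $\mathrm{Bias}(\boldsymbol s)\ge cK^{-2}$ on $\mathcal R_L$.*

### 4.2. Counting Quiet Octaves

The Fourier transform of the jumps of a rule is a short exponential sum. The next lemma limits the number of scales on which such a sum can be small. The scales need not be adjacent.

**Lemma 4.3.** *Let $f(\xi)=\sum_{i=1}^{K}a_ie^{-\mathrm i\xi c_i}$, with real $a_i,c_i$ and $f(0)\ne0$. Let $\lambda_0>0$ and $\lambda_j=2^j\lambda_0$. Call an integer $j\ge0$ quiet if*
$$\frac1{\lambda_j}\int_{\lambda_j/4}^{5\lambda_j}|f(\xi)|^2d\xi\le\frac{f(0)^2}{4K}.$$
*Let $U,U'$ be i.i.d. in $[0,\lambda_0/4]$, and put $V=\mathbb E|f(U-U')|^2$. Then there are at most $\log_2\big(2KV/f(0)^2\big)$ quiet indices. In particular, taking $U=0$, there are at most $k+1$.*

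It follows that two layers are both non-quiet at some frequency $\lambda\le K^{L/(L-1)+o(1)}$. We show that some choice of weights turns this into a bias of order at least $K^{-1}\lambda^{-3/2}$, which gives the exponent $\alpha_L$. The proofs are in Appendix A.

## 5. Band-Separated Backpropagation

### 5.1. Construction

To match the lower bound, all but one of the layers must be quiet at almost every scale. We first turn $h'$ into a smooth staircase $S_l$, with steps spaced $p_l$ apart and smoothed over a width $q_l$. Its error lives essentially between the frequencies $1/p_l$ and $1/q_l$. We give the layers disjoint bands, and then spend the thresholds on resolving the narrow ramps of each staircase.

Fix $0<\gamma<(1-\tau)/(L+2)$ and set
$$M=K^{\frac{1-\tau-(L+2)\gamma}{L-1}},\qquad q_0=K^{-\tau},\qquad p_l=K^{-\gamma}q_{l-1},\qquad q_l=\frac{p_l}{M}.$$
Put $\delta=q_L$ and $T=K^\gamma$. Then
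$$M\delta=K^{-1+2\gamma}.\tag{3}$$

Let $\kappa\ge0$ be smooth, supported in $[-1/2,1/2]$, with integral one. Define
$$\Pi_l(t)=M\sum_{n\in\mathbb Z}\kappa\Big(\frac{t-np_l}{q_l}\Big),\qquad S_l(t)=\int_{-\infty}^th''(u)\Pi_l(u)\,du.$$
The comb $\Pi_l$ has period $p_l$ and mean one. It is supported on $A_l=p_l\mathbb Z+[-q_l/2,q_l/2]$.

> **Algorithm 1. The rule for layer $l$, drawn once before training.**
>
> 1. Split each interval of $A_l$ into $\lceil q_l/\delta\rceil$ equal pieces. Cut also at $\pm T$ and at the zeros of $h''$. The pieces inside $[-T,T]$ are the *cells*.
> 2. On each cell $I$, let $\mu_I=h''\Pi_l\,dt$. Skip cells of zero mass. Otherwise let $\mu=\mu_I/\mu_I(I)$, and let $\bar t$ be its mean.
> 3. Independently for all cells and layers, draw $t_1<\bar t<t_2$ with law proportional to $(t_2-t_1)\mu(dt_1)\mu(dt_2)$. Let $\nu_I$ be the measure on $\{t_1,t_2\}$ with the same mass and first moment as $\mu_I$.
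> 4. Add atoms at $\pm T$ to $\sum_I\nu_I$ so that the resulting measure $\nu_l$ has mass one and first moment zero.
> 5. **Return** $s_l(t)=\nu_l((-\infty,t))$.

### 5.2. Bias Guarantee

**Theorem 5.1.** *Let $L\ge2$, $\tau\in[0,1)$ and $\varepsilon>0$. Run Algorithm 1 with $0<\gamma<\min\{\varepsilon/12,\,(1-\tau)/(L+2)\}$.*

1. *For all sufficiently large $k$, every outcome is a $\tau$-close $k$-bit scheme.*
2. *For every regular model with $L$ activation layers, and all $k$ sufficiently large for that model, with probability at least $1-1/K$,*
$$\mathrm{Bias}(\boldsymbol s)\le K^{-\alpha(L,\tau)+\varepsilon}.$$

The proof is in Appendix B. The bound holds simultaneously for all $\omega\in\Omega$, so it remains valid when training makes the weights depend on the drawn thresholds.

## 6. Consequences

**Memory.** By Theorems 4.1 and 5.1, a worst-case bias of $2^{-n}$ on regular models requires, and is achieved with,
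$$k=\Big(\frac{2L-2}{5L-2}+o(1)\Big)n$$
bits per activation. A shared rule needs at least $n/2-O(1)$ bits. For two layers, the optimal scheme needs only $n/4+o(n)$.

**Fitting the activation.** By Theorem 5.1, the smallest possible fit error is at most $K^{-2+o(1)}$. Rules within a constant factor of this minimum are therefore eventually $\tau$-close for every $\tau<1$. Their bias on $\mathcal R_L$ is at least $K^{-5/2-o(1)}$, even if they differ across layers. They thus miss the optimal exponent at every fixed depth $L\ge2$.

**Training.** Let $\mathcal L(\theta)$ be the expected loss. Run Approx-BP with the rules of Algorithm 1, fresh examples and step size $\eta$, and assume that the parameters stay in $\Omega$. The rules are uniformly bounded (Appendix B.3), so $\widehat g$ is bounded. We also have
$$2\langle\nabla\mathcal L,\mathbb E_x\widehat g\rangle\ge\|\nabla\mathcal L\|^2-\mathrm{Bias}(\boldsymbol s)^2.$$
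Summing the descent inequality, as in the standard analysis of biased SGD (Ajalloeian & Stich, 2020), gives
$$\frac1N\sum_{t<N}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{C}{\eta N}+C\eta+\mathrm{Bias}(\boldsymbol s)^2.$$
The floor can thus be made $K^{-2\alpha_L+o(1)}$, whereas a per-example analysis gives at best order $K^{-2}$.

The squared bias cannot be removed from such a bound. For any $\omega^\circ$, add the exactly differentiated linear term $-\langle\mathbb E_x\widehat g(x,\omega^\circ),\theta\rangle$ to the loss. The bias is unchanged. Full-batch Approx-BP now stays at $\omega^\circ$, where the norm of the true gradient equals the bias at that point.

**Random rounding.** With unlimited fresh randomness, stochastically rounding $h'(z)$ is unbiased even with one stored bit. Suppose instead that each neuron independently picks one of $2^r$ fixed $k$-bit rules for its layer, independently of the data. By (1), the expected gradient is that of the averaged rules, which are $(k+r)$-bit rules. The bias on $\mathcal R_L$ is therefore at least $2^{-(\alpha_L+o(1))(k+r)}$.

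## 7. Conclusion

For regular models with $L\ge2$ activation layers, the optimal bias exponent of Approx-BP with fixed step derivatives is $\frac52+\frac3{2(L-1)}$. Reaching it requires different rules in different layers and a deliberately suboptimal fit to the activation.

The results are asymptotic in $k$ at a fixed model, assume exact arithmetic, and concern population gradients. They make no claim about performance at $k=2$. They also concern codes that record an interval, as in existing few-bit methods, and do not cover codes that assign one symbol to many disjoint intervals.

## References

- Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Bakong, K., Massoulié, L., Oyallon, E., and Scaman, K. Unbiased approximate vector-Jacobian products for efficient backpropagation. arXiv:2602.14701, 2026.
- Beck, J. and Chen, W. W. L. *Irregularities of Distribution*. Cambridge University Press, 1987.
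- Bourgain, J., Lindenstrauss, J., and Milman, V. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.
- Chen, J. et al. ActNN: Reducing training memory footprint via 2-bit activation compressed training. *ICML*, 2021.
- Durrett, R. *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- Ma, Y., Wu, Y., and Yang, P. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
- Montgomery, H. L. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.
- Novikov, G., Bershatsky, D., Gusak, J., Shonenkov, A., Dimitrov, D., and Oseledets, I. Few-bit backward: Quantized gradients of activation functions for memory footprint reduction. *ICML*, 2023. arXiv:2202.00441.
- Wei, W.-D., Fang, H.-B., Liu, Y.-D., Shi, J.-X., Kwok, J., and Li, Y.-F. Activation compression in LLMs: Theoretical analysis and efficient algorithm. arXiv:2605.01255, 2026.
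- Welch, L. R. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* 20, 1974.
- Xie, S., Xie, S., Ran, D., Yang, W., and Xie, T. Backward-state policy is part of the learning algorithm. arXiv:2609.39813, 2026.
- Yang, Y., Shi, Y., Wang, C., Zhen, X., Shi, Y., and Xu, J. Reducing fine-tuning memory overhead by approximate and memory-sharing backpropagation. *ICML*, 2024. arXiv:2406.16282.

## Appendix A. Proofs of the Lower Bounds

### A.1. Proof of Lemma 4.3

Let $Y_1,\dots,Y_N$ be i.i.d. real random variables. The matrix $H=(f(Y_i-Y_j))_{ij}$ is Hermitian, has rank at most $K$, and has trace $Nf(0)$. Cauchy–Schwarz on its eigenvalues gives $N^2f(0)^2\le K\|H\|_F^2$. Taking expectations and letting $N\to\infty$, we obtain
$$\mathbb E|f(Y_1-Y_2)|^2\ge f(0)^2/K.\tag{4}$$

Let $\mathcal J$ be a finite set of quiet indices. Put $W=\sum_{j\in\mathcal J}\epsilon_j\lambda_j$ with independent fair bits $\epsilon_j$, and let $W'$ be an independent copy. Apply (4) to $wW+U$, with $U$ independent of $W$, and average over $w\in[1,2]$. The event $W=W'$ contributes $2^{-|\mathcal J|}V$.

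Suppose $W\ne W'$. Let $j_1$ be the largest index at which their bits differ. Let $\{j_0,\dots,j_1\}$ be the longest run of consecutive integers in $\mathcal J$ ending at $j_1$. Since $j_0-1\notin\mathcal J$,
$$2\lambda_{j_1}\ge|W-W'|\ge\lambda_{j_1}-\sum_{j_0\le j<j_1}\lambda_j-\sum_{0\le j\le j_0-2}\lambda_j\ge\frac{\lambda_{j_0}}2.$$
Hence $|W-W'|\in[\lambda_j/2,2\lambda_j]$ for some quiet $j$.

As $w$ runs over $[1,2]$, the number $|w(W-W')+U-U'|$ runs uniformly over a subinterval of $[\lambda_j/4,5\lambda_j]$ of length at least $\lambda_j/2$. Because $|f|$ is even, the corresponding average of $|f|^2$ is at most $f(0)^2/(2K)$. Therefore
$$\frac{f(0)^2}{K}\le2^{-|\mathcal J|}V+\frac{f(0)^2}{2K},$$
which gives $2^{|\mathcal J|}\le2KV/f(0)^2$. ∎

### A.2. Two Tests and the Proof of Proposition 4.2

Write $B=\mathrm{Bias}(\boldsymbol s)$ on $\mathcal R_L$, and let $v=1/100$. Give the frozen network the same weights as the trained one, so that $x_L-y=\zeta$.

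In block $l$, take $v_l=v$, $v_l'=-v$, $w_l=1$ and $b_l=0$. This block computes the identity. If all other output weights vanish, the $b_l$-coordinate of $\widehat g$ is $v\zeta(x)s_l(x)$. Since $\rho=1/4$ on the support of $\zeta$,
$$\Big|\int\zeta\,(s_l-h')\,dx\Big|\le CB.\tag{5}$$

Now also set $v_m=v$ and $(w_m,b_m)=(w,b)$ in one block $m>l$. The same coordinate becomes $v\zeta(x)s_l(x)\big(1+vw\,s_m(wx+b)\big)$. Subtracting the previous case gives
$$\Big|\int\zeta(x)\big[s_l(x)s_m(wx+b)-h'(x)h'(wx+b)\big]dx\Big|\le CB.\tag{6}$$
Both inequalities hold for every $\zeta$ in (2).

Suppose $s_l=s_m=s$. Use (6) with $w=1$, $b=0$, $\zeta=\chi^2$, and use (5) with $\zeta=\chi^2h'$. The identity $(s-h')^2=(s^2-h'^2)-2h'(s-h')$ yields
$$\int\chi^2(s-h')^2\le CB.$$
On $[-1/2,1/2]$ we have $h''\ge c>0$. Each interval of length $\ell$ there on which $s$ is constant thus contributes at least $c^2\ell^3/12$. There are at most $K$ such intervals, with total length one, so $\sum\ell^3\ge K^{-2}$. This proves Proposition 4.2. ∎

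### A.3. Proof of Theorem 4.1

**Step 1: the bias controls products of Fourier transforms.** Define
$$f_l(\xi)=\int\chi(t)e^{-\mathrm i\xi t}\,ds_l(t),\qquad f_*(\xi)=\int\chi(t)e^{-\mathrm i\xi t}h''(t)\,dt.$$
Each $f_l$ has the form in Lemma 4.3, while $f_*$ is a Schwartz function with $f_*(0)>0$. Writing $\mathcal F$ for the Fourier transform, integration by parts gives
$$f_l(\xi)=\mathrm i\xi\,\mathcal F[\chi s_l](\xi)-\mathcal F[\chi's_l](\xi),\tag{7}$$
and likewise for $f_*$ with $h'$ in place of $s_l$.

By (5) with $\zeta=\chi'$, we have $|f_l(0)-f_*(0)|\le CB$. We may therefore assume that $f_l(0)\ge f_*(0)/2$ for all $l$. Otherwise $B$ is bounded below by a constant.

Fix $l<m$ and $w\in[1/20,20]$. Let $D_{ij}(b)$ be the integral in (6) with $\zeta=\chi^{(i)}(x)\chi^{(j)}(wx+b)$. It vanishes for $|b|>21$, so $\|D_{ij}\|_{L^2}\le CB$. Its Fourier transform is
$$\mathcal F[\chi^{(i)}s_l](-w\xi)\,\mathcal F[\chi^{(j)}s_m](\xi)-\mathcal F[\chi^{(i)}h'](-w\xi)\,\mathcal F[\chi^{(j)}h'](\xi).$$
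By (7), the difference $f_l(-w\xi)f_m(\xi)-f_*(-w\xi)f_*(\xi)$ is a linear combination of these four transforms, with coefficients $O(1+\xi^2)$. For $\lambda\ge1$, Plancherel's theorem gives
$$\int_{\lambda/4}^{5\lambda}\big|f_l(-w\xi)f_m(\xi)-f_*(-w\xi)f_*(\xi)\big|^2d\xi\le C\lambda^4B^2.\tag{8}$$

**Step 2: two layers are non-quiet at the same scale.** Put $\lambda_0=4K^{\tau+\varepsilon/2}$. We claim that each $f_l$ has at most $Q=(1-\tau)k+C$ quiet indices. For $\tau=0$, this is the last assertion of Lemma 4.3 and needs no condition on the fit.

For $\tau>0$, take $U$ uniform on $[0,\Lambda]$, where $\Lambda=K^\tau$. Two integrations by parts give
$$f_l(\xi)-f_*(\xi)=\int\big(\chi(t)e^{-\mathrm i\xi t}\big)''\,(\widetilde h_l-h)(t)\,dt.$$
By Plancherel's theorem and $\tau$-closeness,
$$\|f_l-f_*\|_{L^2[-\Lambda,\Lambda]}\le C\Lambda^2K^{-2\tau}=C.$$
The density of $U-U'$ is at most $1/\Lambda$ and is supported in $[-\Lambda,\Lambda]$. Hence $V\le C/\Lambda$, and Lemma 4.3 proves the claim.

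Let $J=\lfloor LQ/(L-1)\rfloor$. If at least $L-1$ layers were quiet at each of $j=0,\dots,J$, then $(L-1)(J+1)\le LQ$, which is false. So two layers $l<m$ are both non-quiet at some $\lambda=\lambda_j$ with
$$4K^{\varepsilon/2}\le\lambda\le CK^{1+\frac{1-\tau}{L-1}+\frac\varepsilon2}.\tag{9}$$

**Step 3: average over the weight $w$.** For $\xi\in[\lambda/4,5\lambda]$, the interval $[\xi/20,20\xi]$ contains $[\lambda/4,5\lambda]$. Consequently,
$$\int_{1/20}^{20}\int_{\lambda/4}^{5\lambda}|f_l(-w\xi)f_m(\xi)|^2\,d\xi\,dw\ \ge\ \frac1{5\lambda}\int_{\lambda/4}^{5\lambda}|f_l|^2\int_{\lambda/4}^{5\lambda}|f_m|^2\ \ge\ \frac{c\lambda}{K^2}.$$
The same double integral for $f_*$ is negligible, since $f_*$ is Schwartz and $\lambda\ge K^{\varepsilon/2}$. Comparing with (8) gives $B^2\ge cK^{-2}\lambda^{-3}$ for large $k$. By (9),
$$B\ge cK^{-\alpha(L,\tau)-3\varepsilon/4},$$
which proves the theorem. ∎

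## Appendix B. Proof of Theorem 5.1

Take $k$ large enough that $M\ge2$.

### B.1. Integration by Parts

Let $X=\operatorname{supp}\rho$. By compactness and A3, there is a nonnegative $\rho_+\in C_c^\infty$, equal to one on $X$, such that A3 also holds on $X_+=\operatorname{supp}\rho_+$. Let $R\ge1$ bound all pre-activations in absolute value on $X_+\times\Omega$.

For a pre-activation $z$ and a smooth $\Psi$ supported in $X_+$, put
$$\mathcal D\Psi=-\operatorname{div}\big(\Psi\,\nabla z/|\nabla z|^2\big).$$
For locally Lipschitz, piecewise $C^1$ functions $F$,
$$\int F'(z)\Psi\,dx=\int F(z)\,\mathcal D\Psi\,dx.\tag{10}$$
For an interval $I$, taking $F(t)=\int_{-\infty}^t\mathbf 1_I$ and $\Psi=\rho_+$ gives
$$\operatorname{vol}\{x\in X:z\in I\}\le C|I|.\tag{11}$$
Iterating (10) gives, for smooth $F$,
$$\Big|\int F^{(r)}(z)\Psi\,dx\Big|\le C_r\sup_{[-R,R]}|F|\ \|\Psi\|_{C^r}.\tag{12}$$

We also use the following fact. If a $p$-periodic function has mean zero and mean absolute value at most $2$, then its $r$-th mean-zero periodic antiderivative is bounded by $2p^r$ for $r\ge1$. Indeed, each antiderivative vanishes somewhere, so it is bounded by the integral of its absolute derivative over one period.

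### B.2. The Smooth Staircases

Since $\Pi_l\ge0$ has mean one and period at most one, $\int|h''|\Pi_l\le C$. Thus
$$|S_l|\le C,\qquad |S_l'|\le CM\mathbf 1_{A_l},\qquad \|S_l\|_{C^r}\le C_rq_l^{-r}.\tag{13}$$

Define
$$F_{l,r}(t)=\frac1{r!}\int_{-\infty}^t(t-u)^rh''(u)\big(\Pi_l(u)-1\big)\,du,$$
so that $F_{l,r}^{(r)}=S_l-h'$. Integrate by parts $r+1$ times, using the periodic antiderivatives of $\Pi_l-1$. The first $r$ boundary terms vanish because of the factor $(t-u)^r$. The last boundary term and the remaining integral give
$$|F_{l,r}(t)|\le C_r\,p_l^{r+1}(1+|t|)^r.\tag{14}$$
Repeated integration by parts on the whole line also shows that $\int h''(\Pi_l-1)$ and $\int t\,h''(\Pi_l-1)$ are negligible.

**Lemma B.1.** *Using $S_1,\dots,S_L$ in (1) gives negligible bias. Moreover, for $m<l$ and any two pre-activations $z,z'$,*
$$\operatorname{vol}\{x\in X:z\in A_l,\ z'\in A_m\}\le CM^{-2}.\tag{15}$$

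*Proof.* Fix a path and a coordinate $\psi$ of its coefficient. Write $z_m$ for its pre-activation in layer $m$, and let all products run over the layers it meets. Telescoping writes its contribution to the bias as a sum of terms
$$\int(S_l-h')(z_l)\,\Psi\,dx,\qquad \Psi=\rho\psi\prod_{m<l}S_m(z_m)\prod_{m>l}h'(z_m).$$
By (13), $\|\Psi\|_{C^r}\le C_rq_{l-1}^{-r}$. By (12) and (14), each term is at most $C_r(p_l/q_{l-1})^r=C_rK^{-\gamma r}$ for every $r$.

For (15), choose a smooth $\kappa_+:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. The function $G_l(t)=\sum_n\kappa_+((t-np_l)/q_l)$ majorizes $\mathbf 1_{A_l}$. Its mean $\bar G\le2/M$ does not depend on $l$.

Apply (12) to the periodic antiderivatives of $G_l-\bar G$, with $\Psi=\rho_+G_m(z')$. Then apply it to those of $G_m-\bar G$, with $\Psi=\rho_+$. Both errors are $O(K^{-\gamma r})$ for every $r$, so
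$$\int\rho_+G_l(z)G_m(z')\,dx=\bar G^2\int\rho_+\,dx+\text{negligible}.$$
Since $M\le K$, this is at most $CM^{-2}$. ∎

### B.3. Size and Fit of the Rules

We first check that $\mathbb E\nu_I=\mu_I$. Normalize the mass to one and translate so that $\bar t=0$. Let
$$c_\mu=\int_{t>0}t\,d\mu=\int_{t<0}|t|\,d\mu>0.$$
The sampling law is $(t_2-t_1)\mu(dt_1)\mu(dt_2)/c_\mu$, and the atom at $t_1$ has mass $t_2/(t_2-t_1)$. Integrating their product over $t_2>0$ gives $\mu(dt_1)$. The atom at $t_2$ is treated in the same way.

Put $e_I(t)=(\nu_I-\mu_I)((-\infty,t))$ and $F_I(t)=\int_{-\infty}^te_I$. The two measures have the same sign, mass and first moment, and the mass is at most $CM\delta$ in absolute value. Hence $e_I$ and $F_I$ vanish outside $I$, and
$$\mathbb Ee_I(t)=0,\qquad |e_I|\le CM\delta,\qquad |F_I|\le CM\delta^2.\tag{16}$$

There are at most $CT/(M\delta)=CK^{1-\gamma}$ cells, so $\nu_l$ has at most $K-1$ atoms for large $k$. Only $C/(M\delta)$ cells meet $[-R,R]$.

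The tail $\int_{|t|>T}(1+|t|)|h''|\Pi_l$ is negligible. Together with the two moment estimates after (14), this shows that the atoms added at $\pm T$ have negligible weights. Thus $s_l$ has total variation at most $C$, and differs uniformly by a negligible amount from
$$s_l^\circ=S_l+\sum_Ie_I.$$

On $[-T,T]$, we have $\widetilde h_l-h=F_{l,1}+\sum_IF_I$ up to a negligible error. Outside this interval, $\widetilde h_l=\mathrm{ReLU}$ and $|h-\mathrm{ReLU}|\le Ce^{-|t|/2}$. Since $M\delta^2\le p_1^2$, (14) and (16) give
$$\|\widetilde h_l-h\|_{L^2}\le Cp_1^2T^{3/2}=CK^{-2\tau-\gamma/2}.$$
This proves part 1.

### B.4. Bias at a Fixed Parameter

By Lemma B.1, it suffices to compare $s_l^\circ$ with $S_l$. Fix $\omega$, a path, and a coordinate $\psi$ as before. Telescoping expresses the difference as a sum over $l$ of $\sum_IZ_I$, where $I$ runs over the cells of layer $l$ meeting $[-R,R]$, and
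$$Z_I=\int e_I(z_l)\,\Psi\,dx,\qquad \Psi=\rho\psi\prod_{m<l}s_m^\circ(z_m)\prod_{m>l}S_m(z_m).$$
Conditionally on the draws in the other layers, the $Z_I$ are independent and centered.

Define
$$\Psi_0=\rho\psi\prod_{m\ne l}S_m(z_m),\qquad Y=\{x\in X:z_m\in A_m\text{ for some }m\ne l\}.$$
With $\mathcal D$ taken for $z_l$, (13) and (16) give
$$|\mathcal D\Psi_0|\le C(\mathbf 1_X+M\mathbf 1_Y),\qquad |\Psi-\Psi_0|\le CM\delta\,\mathbf 1_Y.$$
Let $y_I=\operatorname{vol}(Y\cap\{z_l\in I\})$. By (11) and (15),
$$y_I\le C\delta,\qquad \sum_Iy_I\le CM^{-2}.$$

Using (10), we can write
$$Z_I=\int F_I(z_l)\,\mathcal D\Psi_0\,dx+\int e_I(z_l)(\Psi-\Psi_0)\,dx.$$
Therefore $|Z_I|\le d_I:=C(M\delta^3+M^2\delta^2y_I)$. These bounds are deterministic, and
$$\sum_Id_I^2\le C\Big(\frac{M^2\delta^6}{M\delta}+M^4\delta^4\cdot\frac{\delta}{M^2}\Big)\le CM^2\delta^5.$$

Hoeffding's inequality (Hoeffding, 1963) states that independent centered variables with $|Z_I|\le d_I$ satisfy $\mathbb P(|\sum Z_I|>t)\le2\exp(-t^2/(2\sum d_I^2))$. A union bound over the finitely many paths, coordinates and layers now shows that, for $u\ge1$,
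$$\mathbb P\Big(\|\mathbb E_x\widehat g-\mathbb E_xg\|_2>Cu\,M\delta^{5/2}\Big)\le Ce^{-u^2}.\tag{17}$$
The negligible terms have been absorbed into the constant.

### B.5. Uniformity over the Parameters

Let $\omega,\omega'\in\Omega$, and let $a_i,c_i$ be the jumps and thresholds of $s_l$. By (11) and the bound on its total variation,
$$\mathbb E_x\big|s_l(z(x,\omega))-s_l(z(x,\omega'))\big|\le\sum_i|a_i|\ \mathbb P_x\big(|z(x,\omega)-c_i|\le C\|\omega-\omega'\|\big)\le C\|\omega-\omega'\|.$$
Hence, by (1), $\mathbb E_x\widehat g-\mathbb E_xg$ is Lipschitz in $\omega$, uniformly in $k$ and in the draw.

Choose a $K^{-4}$-net of $\Omega$ with at most $CK^{4P}$ points. Apply (17) at each point with $u^2=(4P+2)\log K$. For large $k$, with probability at least $1-1/K$,
$$\mathrm{Bias}(\boldsymbol s)\le CM\delta^{5/2}\sqrt{\log K}+CK^{-4}.$$
Finally, by (3) and $(L+2)/(L-1)\le4$,
$$M\delta^{5/2}=(M\delta)^{5/2}M^{-3/2}\le K^{-\alpha(L,\tau)+11\gamma}.$$
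Since $\alpha(L,\tau)\le4$ and $12\gamma<\varepsilon$, part 2 follows. ∎
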